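\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\allowdisplaybreaks

\title{The exact price of additive interference\\ for design-based confidence intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Additive interference allows every treatment in an experiment to affect every outcome through its own unknown coefficient. Conservative variance estimators are available under this assumption, but they need not concentrate, so they do not by themselves give confidence intervals. We determine how long an interval must be when no single unit dominates and the spillovers are otherwise unrestricted. For any contrast of stochastic interventions, and for as few as one cluster, the worst-case asymptotic tail of a Neyman-type $t$-statistic beyond 15 is exactly that of $G-1/G$, where $G$ is standard normal. The sharp 95\% critical value is therefore 15.885. A population with two hidden peer groups attains the bound, and there the normal interval covers only 74.5\% of the time even after the variance is doubled. For the direct effect, no valid confidence set of any form has a smaller worst-case length relative to the standard error, even if length is evaluated only at populations without interference. Moving from stratified to additive interference thus costs a factor of 8.1 at the 95\% level. The proof rests on a sharp inequality for self-normalized Gaussian quadratic forms.
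\end{abstract}

\section{Introduction}

When the units of an experiment interact, randomization still gives unbiased estimators of many causal effects. Measuring their uncertainty is harder. Unless there are many independent clusters, the analyst must restrict how one unit's treatment affects another unit's outcome, and weaker restrictions lead to wider intervals.

\citet{ciz} study two such restrictions in generalized network experiments, where the units that can be treated may differ from the units whose outcomes are of interest. Under \emph{stratified interference}, an outcome depends on the treatment of one key-intervention unit and on the proportion treated. Under \emph{additive interference}, it is an arbitrary affine function of the assignment vector. They give a conservative variance estimator for each case and find much larger standard errors in the second. This raises the question of how much of the increase is forced by the weaker assumption, and how much is due to the particular estimator.

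A comparison of variances cannot settle the question. Under additive interference, all outcomes may respond to one common linear function of the assignment. The point estimator is then not asymptotically normal, and the estimated variance remains random in large samples. One has to find the worst-case distribution of their ratio.

In this paper, we find the tail of that distribution. We write every contrast of stochastic interventions as the trace of an unknown matrix, so that the experiment reveals one noisy product of this matrix with a random vector (Section~\ref{sec:frame}). We then obtain three results (Section~\ref{sec:inf}).

First, we solve the Gaussian version of the problem. For every vector $\bm c$, every square matrix $\bm B$, a standard Gaussian vector $\bm g$, and every $t\ge15$,
\[
\Pr\big\{|\bm g^\top(\bm c+\bm B\bm g)-\tr\bm B|>t\,\|\bm c+\bm B\bm g\|\big\}\le\Pr(|G-1/G|>t).
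\]
The bound is attained, and it decays only as $1/t$.

Second, we transfer the inequality to completely randomized experiments. The point estimate plus or minus 15.885 Neyman-type standard errors is an asymptotically valid 95\% interval. The network need not be observed or sparse, and there may be a single cluster. The plug-in interval of \citet{ciz} is longer by a factor of at least the order of the square root of the cluster size.

Finally, we show that the constant cannot be improved by any other estimator, standard error or form of confidence set. This identifies the price of additive interference at the 95\% level as $15.885/1.960\approx8.1$. The corresponding statements hold at every higher confidence level.

\paragraph{Related literature.}
Additive models with heterogeneous coefficients are used by \citet{sussman}, \citet{yu22} and \citet{zhang}, among others. The closest work on inference is \citet{lu}. For Bernoulli designs, they show that twice the usual variance estimator is conservative under additivity. They derive normal intervals under conditions that include vanishing network density, operator norm bounds on the network, and a lower bound on the variance. \citet{yu26} develop this approach for covariate-adjusted estimators. We impose none of these three conditions, and we show that doubling the variance is then insufficient.

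A second line of work takes the interference structure as known. It includes the conservative variance estimators of \citet{hms} and \citet{park} and the minimax theory of \citet{kandiros}. When the structure is unknown, \citet{savje} inflate the variance using bounds on the amount of interference, and \citet{gao} prove impossibility results for testing interference models. \citet{chen} study non-normal studentized limits that arise, without interference, from a few dominant units. In our setting every unit is negligible, and the non-normal limit comes from spillovers.

Our Gaussian inequality is related to extremal tail bounds for quadratic forms \citep{szekely,hallman}. Those bounds concern symmetric matrices and measure the error against the trace or a matrix norm, whereas our normalizer is observed and our matrix is arbitrary. \citet{drton} study uncentered quadratic forms normalized by their gradients. Constants of order $1/\alpha$ also appear in norm estimation from one random vector \citep{dixon} and in intervals for a mean from one observation \citep{blachman}. To our knowledge, neither the inequality above nor the exact critical value has appeared before.

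\section{Two hidden groups in one school}\label{sec:ex}

\subsection{Background}

\citet{ciz} reanalyze an anti-conflict program with about 50 eligible students per school. For these students, the estimated direct effect on wearing an anti-conflict wristband is 0.14. Its standard error is 0.02 under stratified interference and 0.15 under additive interference. The conclusion therefore depends on what the second assumption costs.

\subsection{Motivating questions}

Consider one school of $n$ students, half of whom are treated at random. The students form two groups of equal size, unknown to the analyst. Each student's outcome is the fraction of his or her group that is treated. These outcomes are bounded, monotone and additive, and all students are equally influential.

Let $X$ be the standardized difference between the numbers treated in the two groups. Up to a common factor, the direct effect is $1$, the difference in means is $X^2$, and Neyman's standard error is approximately $|X|$. When the two groups happen to be nearly balanced, the estimate and its standard error are both close to zero, although the effect is not. The $t$-statistic behaves like $|X|-1/|X|$, which has no finite mean when $X$ is normal.

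The example leaves two questions. Can a more complicated pattern of additive spillovers make the statistic still more extreme? And could a different procedure recognize such patterns from the data, and widen its interval only when necessary? At confidence levels of 95\% and above, the answer to both is no.

\section{Methodological framework}\label{sec:frame}

\subsection{Setup and notation}

There are $n$ intervention units, partitioned into $K\ge1$ clusters $\mathcal I_1,\dots,\mathcal I_K$ of sizes $n_1,\dots,n_K$. The assignment is $\bm A\in\{0,1\}^n$. Each unit $j$ in a target population $\mathcal S=\mathcal S_1\cup\dots\cup\mathcal S_K$ has fixed potential outcomes $Y_j(\bm a)$, and we observe $Y_j^{\rm obs}=Y_j(\bm A)$. Target units may or may not be intervention units. Limits are taken along a sequence of such populations, and $K$ may be fixed or growing. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution and tail functions.

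\begin{assumption}[Complete randomization]\label{as:design}
Independently across clusters, a uniformly random subset of $p_kn_k$ units of $\mathcal I_k$ is treated. For a constant $p_0>0$, all $p_k\in[p_0,1-p_0]$. Moreover, $n_{\min}=\min_kn_k\to\infty$.
\end{assumption}

\begin{assumption}[Additive interference]\label{as:add}
For each $j\in\mathcal S$, there are unknown constants such that $Y_j(\bm a)=\beta_j^{(0)}+\sum_{i=1}^n\beta_j^{(i)}a_i$.
\end{assumption}

Assumption~\ref{as:add} permits spillovers between clusters. Stratified randomization with large strata is therefore covered by treating the strata as clusters.

For $i\in\mathcal I_k$, let $Z_i=(A_i-p_k)/s_k$, where $s_k^2=p_k(1-p_k)n_k/(n_k-1)$. Let $\bm\Pi$ be the projection that subtracts cluster means. A subscript $k$ on a bold symbol selects the block of cluster $k$. Then
\[
\E(\bm Z)=\bm 0,\qquad \E(\bm Z\bm Z^\top)=\bm\Pi,\qquad \|\bm Z_k\|^2=n_k-1.
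\]

\subsection{Estimands}

For each $j\in\mathcal S$, let $\pi_j$ and $\tilde\pi_j$ be two stochastic interventions, that is, known distributions on the support of the design. Given known weights $\omega_j$, we consider
\begin{equation}\label{eq:theta}
\theta=\sum_{j\in\mathcal S}\omega_j\sum_{\bm a}\{\pi_j(\bm a)-\tilde\pi_j(\bm a)\}Y_j(\bm a).
\end{equation}
With $\omega_j=1/(K|\mathcal S_k|)$ for $j\in\mathcal S_k$, this class contains the direct, indirect and total effects of \citet{ciz}, with one or several key-intervention units. Those effects in turn extend the ones of \citet{hudgens} and \citet{zigler}.

\subsection{Estimation}

Define the known vectors $\bm h_j=\omega_j\{\E_{\pi_j}(\bm Z)-\E_{\tilde\pi_j}(\bm Z)\}$ and the \emph{pooled outcome vector} $\bm U=\sum_j\bm h_jY_j^{\rm obs}$. On the support of the design, Assumption~\ref{as:add} gives $Y_j^{\rm obs}=y_j+\bm\xi_j^\top\bm Z$ for constants $y_j$ and $\bm\xi_j=\bm\Pi\bm\xi_j$. Hence $\theta=\sum_j\bm h_j^\top\bm\xi_j$. Setting $\bm c=\sum_jy_j\bm h_j$ and $\bm B=\sum_j\bm h_j\bm\xi_j^\top$, we have
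\begin{equation}\label{eq:rep}
\bm U=\bm c+\bm B\bm Z,\qquad\theta=\tr\bm B,\qquad\bm c=\bm\Pi\bm c,\qquad\bm B=\bm\Pi\bm B\bm\Pi.
\end{equation}
We use the point estimator and standard error
\begin{equation}\label{eq:est}
\hat\theta=\bm Z^\top\bm U,\qquad S^2=\sum_{k=1}^K\sum_{i\in\mathcal I_k}Z_i^2(U_i-\hat b_kZ_i)^2,\qquad\text{where}\quad\hat b_k=\frac{\bm Z_k^\top\bm U_k}{n_k-1}.
\end{equation}
By \eqref{eq:rep}, $\hat\theta$ is unbiased. It is the standard linear estimator for the additive model; see \citet{zhang} and \citet{hsw}.

\begin{example}[Direct effect]\label{ex:de}
Let $j\in\mathcal S_k$ have key-intervention unit $i^*(j)\in\mathcal I_k$ and weight $1/(K|\mathcal S_k|)$. Let $\pi_j$ and $\tilde\pi_j$ be the design conditioned on $A_{i^*(j)}=1$ and on $A_{i^*(j)}=0$. Write $\tilde Y_i=\sum_{j:\,i^*(j)=i}Y_j^{\rm obs}$, and let $\bar Y_{ka}$ be its mean over the $n_{ka}$ units of $\mathcal I_k$ in arm $a$. Since $\bm h_j=\omega_js_k\bm\Pi\bm e_{i^*(j)}/\{p_k(1-p_k)\}$,
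\[
\hat\theta=\frac1K\sum_{k=1}^K\frac{n_k}{|\mathcal S_k|}(\bar Y_{k1}-\bar Y_{k0}),\qquad
S^2=\frac1{K^2}\sum_{k=1}^K\frac{n_k^2}{|\mathcal S_k|^2}\sum_{a=0}^1\ \sum_{i\in\mathcal I_k:\,A_i=a}\frac{(\tilde Y_i-\bar Y_{ka})^2}{n_{ka}^2}.
\]
Up to degrees of freedom, these are the Horvitz--Thompson estimator and the Neyman-type variance estimator that \citet{ciz} use under \emph{stratified} interference.
\end{example}

We call Example~\ref{ex:de} with $K=1$, $p_1=1/2$, $\mathcal S=\mathcal I_1$ and $i^*(j)=j$ the \emph{basic experiment}. There, $\hat\theta$ is the ordinary difference in means.

Even without interference, inference requires that no single unit carry a fixed share of the variation. Let $\bar{\bm B}$ be obtained from $\bm B$ by subtracting $b_k\bm\Pi_{kk}$ from the $k$th diagonal block, where $b_k=\tr(\bm B_{kk})/(n_k-1)$. This removes a constant effect in each cluster.

\begin{assumption}[No dominant unit]\label{as:eta}
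We have $\|\bm c\|^2+\|\bar{\bm B}\|_F^2>0$ and
\[
\eta=\max_{i}\frac{c_i^2+\sum_l\bar B_{il}^2+\sum_l\bar B_{li}^2}{\|\bm c\|^2+\|\bar{\bm B}\|_F^2}\to0.
\]
\end{assumption}

For the direct effect under stratified interference, this is a Lindeberg-type condition of the usual kind \citep{liding}, applied to the pooled outcomes. In general, it allows $\bar{\bm B}$ to be dense, asymmetric, or dominated by one eigenvalue.

\section{Design-based inference}\label{sec:inf}

Let $G$ be standard normal. For $t\ge0$, define
\begin{equation}\label{eq:Psi}
\Psi(t)=\Pr(|G-1/G|>t)=2\Phi(\epsilon)-1+2\bar\Phi(t+\epsilon),\qquad\epsilon=\frac{\sqrt{t^2+4}-t}{2}.
\end{equation}
Let $t_\alpha$ solve $\Psi(t_\alpha)=\alpha$. Then $t_{0.05}=15.8845\ldots$, and $t_\alpha\sim\sqrt{2/\pi}/\alpha$ as $\alpha\to0$. All proofs are in the Supplementary Materials.

\subsection{An extremal inequality}

We first replace the assignment in \eqref{eq:rep} by a Gaussian vector.

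\begin{theorem}[Sharp self-normalized tail bound]\label{thm:gauss}
Let $\bm g\sim N(\bm0,\bm I_n)$ and $\bm u=\bm c+\bm B\bm g$, where $n\ge1$, $\bm c\in\mathbb R^n$ and $\bm B\in\mathbb R^{n\times n}$ are arbitrary. For every $t\ge15$,
\[
\Pr\big(|\bm g^\top\bm u-\tr\bm B|>t\|\bm u\|\big)\le\Psi(t).
\]
Equality holds when $\bm c=\bm0$ and $\bm B$ is an orthogonal projection of rank one.
\end{theorem}

In particular, $\bm g^\top\bm B\bm g\pm15.885\,\|\bm B\bm g\|$ is a 95\% confidence interval for the trace of any real square matrix, computed from one matrix-vector product.

The proof isolates the eigenvalue of $\bm B$ whose real part is largest in absolute value. If this eigenvalue is real and $\bm u$ is nearly confined to its eigenvector, we solve a one-dimensional problem exactly. We then show that the remaining coordinates help the denominator more than they hurt the numerator. In all other cases, $\|\bm u\|$ is too rarely small for the bound to be reached.

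\subsection{Confidence intervals under additive interference}

The next theorem returns to binary assignments.

\begin{theorem}[Validity]\label{thm:valid}
Under Assumptions~\ref{as:design}--\ref{as:eta}, for every contrast \eqref{eq:theta} and every $t>15$,
\[
\limsup\,\Pr(|\hat\theta-\theta|>tS)\le\Psi(t).
\]
In particular, for every $\alpha\le0.05$, the interval $\hat\theta\pm t_\alpha S$ has asymptotic coverage at least $1-\alpha$.
\end{theorem}

The theorem holds along every sequence of populations, so the coverage is uniform over any class on which $\eta\to0$ uniformly. It needs neither a limiting distribution for $\hat\theta$ nor consistency of $S$. The population of Section~\ref{sec:ex} attains the bound.

\begin{proposition}[Two hidden groups are least favorable]\label{prop:two}
In the basic experiment, split the units into two groups of equal size, and let $Y_j(\bm a)$ be the treated fraction of the group containing $j$. Then Assumptions~\ref{as:design}--\ref{as:eta} hold, and $(\hat\theta-\theta)/S$ converges in distribution to $|G|-1/|G|$. Hence $\Pr(|\hat\theta-\theta|>tS)\to\Psi(t)$ for every $t>0$.
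\end{proposition}

\subsection{Optimality among all confidence sets}

Proposition~\ref{prop:two} concerns only intervals of the form $\hat\theta\pm tS$. Its population is also easy to recognize, because the outcomes take just two values. We now allow an arbitrary procedure.

In the basic experiment, let $\mathcal P_n$ be the class of additive populations with outcomes in $[0,1]$ and $\eta\le n^{-1/2}$. Let $\mathcal P_n^0\subset\mathcal P_n$ consist of those with no interference, a constant treatment effect, and $S>0$ for every assignment in the design. Write $|C|$ for the Lebesgue measure of $C\subseteq\mathbb R$.

\begin{theorem}[No shorter confidence set]\label{thm:lower}
Let $\alpha\in(0,1)$, and let $C_n=C_n(\bm A,\bm Y^{\rm obs})$ be any measurable confidence sets with $\liminf_n\inf_{\mathcal P_n}\Pr(\theta\in C_n)\ge1-\alpha$. Then
\[
\limsup_n\ \inf_{\mathcal P_n^0}\E\,\Psi\Big(\frac{|C_n|}{2S}\Big)\le\alpha,\qquad\text{and hence}\qquad\liminf_n\ \sup_{\mathcal P_n^0}\E\Big(\frac{|C_n|}{2S}\Big)\ge t_\alpha.
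\]
\end{theorem}

Because $\Psi$ is bounded, the first inequality shows that the second is not due to rare assignments with a very small $S$. For $\alpha\le0.05$, the interval of Theorem~\ref{thm:valid} attains both bounds.

In the basic experiment, stratified interference is equivalent to no interference on the support of the design, so the normal quantile $z_{1-\alpha/2}$ suffices under that assumption \citep{liding}. Measured by worst-case length relative to $S$, the price of replacing stratified by additive interference is therefore exactly $t_\alpha/z_{1-\alpha/2}$ for every $\alpha\le0.05$. The analyst pays it even at populations in which there are no spillovers.

\subsection{Comparison with the plug-in variance estimator}

\citet{ciz} assume that there are no spillovers between clusters. They estimate the coefficients of unit $j\in\mathcal S_k$ by $\{\E(\tilde{\bm A}_k\tilde{\bm A}_k^\top)\}^{+}\tilde{\bm A}_kY_j^{\rm obs}$, where $\tilde{\bm A}_k=(1,\bm A_k^\top)^\top$, and substitute these estimates into the exact variance. Denote the result by $\hat V$.

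\begin{proposition}[Size of the plug-in estimator]\label{prop:plug}
In Example~\ref{ex:de}, under Assumption~\ref{as:design} with all $p_k=1/2$, we have $\hat V\ge\{1-o(1)\}\,n_{\min}S^2$, uniformly over the observed data.
\end{proposition}

The plug-in interval thus uses an effective critical value of at least about $1.96\sqrt{n_{\min}}$. By Theorem~\ref{thm:valid}, this growth with the cluster size is unnecessary.

\section{Numerical illustration}

Table~\ref{tab} evaluates \eqref{eq:Psi}. The coverage columns give the limits for the population of Proposition~\ref{prop:two}. Doubling the variance recovers only a small part of the lost coverage, and raising the nominal level from 95\% to 99\% also helps little.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{Nominal 95\%}&\multicolumn{2}{c}{Nominal 99\%}\\
Interval&Critical value&Coverage&Critical value&Coverage\\
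\midrule
Normal, variance $S^2$&1.960&0.657&2.576&0.728\\
Normal, variance $2S^2$&2.772&0.745&3.643&0.797\\
Theorem~\ref{thm:valid}&15.885&0.950&79.774&0.990\\
\bottomrule
\end{tabular}
\caption{Critical values, as multiples of $S$, and limiting coverage with two hidden groups.}\label{tab}
\end{table}

For clusters of 50 units, the leading factor in Proposition~\ref{prop:plug} inflates the standard error by $\sqrt{50}\approx7.1$. This is close to the ratio $0.15/0.02$ in Section~\ref{sec:ex}, and it happens also to be close to the necessary factor 8.1. For a cluster of $10{,}000$ units, the plug-in factor is about 100, while the necessary factor remains 8.1.

\section{Concluding remarks}

Additivity, together with the absence of a dominant unit, is enough for design-based inference from a single cluster with an unknown network. The sharp critical value is a quantile of $|G-1/G|$, and it does not depend on the size of the experiment.

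Further information can lower the price. The least favorable populations have spillovers that are large relative to the idiosyncratic variation in outcomes. They are excluded by the conditions of \citet{lu}, or by the presence of many comparable clusters that do not interact. Theorem~\ref{thm:lower} shows that some such information has to be assumed, since a procedure cannot extract it from the data in all cases. In the other direction, no finite critical value survives the addition of pairwise interactions. In the basic experiment, let $\bm v$ be a fixed balanced vector of signs and let $Y_j=Z_j\,\bm v^\top\bm Z$. Then $\theta=0$ and $S=0$, while $\hat\theta\ne0$ with probability tending to one.

Our results have two limitations. The guarantee for binary assignments is asymptotic. Also, Theorem~\ref{thm:gauss} is proved only for $t\ge15$, which covers confidence levels of 95\% and above but not 90\%. We conjecture that it holds for all $t>0$.

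\clearpage
\appendix
\section*{Supplementary Materials}
\renewcommand{\thesubsection}{\Alph{subsection}}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\subsection{Proofs of propositions and theorems}

\subsubsection{Proof of Theorem~\ref{thm:gauss}}

We use two lemmas. Parts (a) and (b) of the first are standard. Part (d) combines the Gaussian change of variables behind the formula of \citet{ramer} with a determinant bound. It has the form used in the theory of self-normalized processes \citep{delapena}.

\begin{lemma}\label{lem:facts}
Let $\bm u=\bm c+\bm B\bm g$, $\delta=\bm g^\top\bm u-\tr\bm B$, and $\sigma^2=\E\|\bm u\|^2$.
\begin{enumerate}
\item[(a)] $\E\delta=0$ and $\E\delta^2\le2\sigma^2$.
\item[(b)] $\E e^{-s\|\bm u\|^2}\le(1+2s\sigma^2)^{-1/2}$ for $s\ge0$.
\item[(c)] If $\sigma>0$ and $r>0$, then
\[
\Pr(\|\bm u\|\le r)\le\frac{1.65\,r}{\sigma},\qquad\E\Big(1-\frac{\|\bm u\|^2}{r^2}\Big)_+^{1/2}\le\frac{0.825\,r}{\sigma},\qquad\E\Big(1-\frac{\|\bm u\|^2}{r^2}\Big)_+\le\frac{0.635\,r}{\sigma}.
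\]
\item[(d)] Suppose that every eigenvalue of $\bm B$ has real part in $[-1,1]$. For $\lambda>0$, let $\psi(\lambda)=(e^{2\lambda}-1-2\lambda)/2$. Then $\E\exp\{\pm\lambda\delta-\psi(\lambda)\|\bm u\|^2\}\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The mean is clear, and $\E\delta^2=\|\bm c\|^2+\|\bm B\|_F^2+\tr(\bm B^2)\le2\sigma^2$.

(b) By the singular value decomposition, $\|\bm u\|^2$ is distributed as $\sum_i(x_i+y_ig_i)^2$ for constants with $\sum_i(x_i^2+y_i^2)=\sigma^2$. The $i$th term has Laplace transform
\[
(1+2sy_i^2)^{-1/2}\exp\{-sx_i^2/(1+2sy_i^2)\}\le\{1+2s(x_i^2+y_i^2)\}^{-1/2}.
\]
Now multiply over $i$.

(c) For $y\ge0$, the functions $1(y\le1)$, $(1-y)_+^{1/2}$ and $(1-y)_+$ are at most $\sqrt e\,e^{-y/2}$, $\sqrt{e/2}\,e^{-y}$ and $\frac23\sqrt e\,e^{-3y/2}$, respectively. Part (b) then gives the constants $\sqrt e$, $\sqrt e/2$ and $2\sqrt e/3^{3/2}$.

(d) Replacing $\bm u$ by $-\bm u$ changes the sign of $\delta$, so we treat the plus sign. Write $\psi=\psi(\lambda)$ and $\kappa=2\psi-\lambda^2>0$. The expectation equals
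\[
e^{-\lambda\tr\bm B}(2\pi)^{-n/2}\int\exp\big\{-\tfrac12\|\bm z-\lambda(\bm c+\bm B\bm z)\|^2-\tfrac\kappa2\|\bm c+\bm B\bm z\|^2\big\}\,d\bm z\le e^{-\lambda\tr\bm B}(\det\bm M)^{-1/2},
\]
where $\bm M=(\bm I-\lambda\bm B)^\top(\bm I-\lambda\bm B)+\kappa\bm B^\top\bm B$ is positive definite. The inequality holds because the exponent is a nonpositive quadratic with Hessian $-\bm M$.

Let $\bm T$ be an upper triangular complex Schur form of $\bm B$, with diagonal entries $\mu_i$, and let $x_i=\operatorname{Re}\mu_i$. Stack $\bm I-\lambda\bm T$ on top of $\sqrt\kappa\,\bm T$. The Gram determinant of the columns is $\det\bm M$. Column $i$ has the entries $1-\lambda\mu_i$ and $\sqrt\kappa\,\mu_i$ in two rows where all earlier columns vanish. Therefore
\[
\det\bm M\ge\prod_i(|1-\lambda\mu_i|^2+\kappa|\mu_i|^2)\ge\prod_i(1-2\lambda x_i+2\psi x_i^2)\ge\prod_ie^{-2\lambda x_i}=e^{-2\lambda\tr\bm B}.
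\]
The third inequality holds because $(e^y-1-y)/y^2$ is increasing and $-2\lambda x_i\le2\lambda$.
\end{proof}

\begin{lemma}\label{lem:one}
Let $F(\tau,d,z)=\Pr\{|G(G-z)-d|>\tau|G-z|\}$. If $\tau\ge14$ and $1/4\le d\le3/2$, then $F(\tau,d,z)\le F(\tau,d,0)$ for all real $z$.
\end{lemma}

\begin{proof}
Let $\epsilon(y)$ be the positive root of $\epsilon(\epsilon+y)=d$. The map $x\mapsto x-d/(x-z)$ increases from $-\infty$ to $\infty$ on each side of $z$. Hence the event is that $G$ lies in
\begin{equation}\label{eq:bad}
\big(-\infty,\,-\tau-\epsilon(\tau+z)\big)\ \cup\ \big(z-\epsilon(\tau-z),\,z+\epsilon(\tau+z)\big)\ \cup\ \big(\tau+\epsilon(\tau-z),\,\infty\big).
\end{equation}
It follows that
\[
F(\tau,d,z)=2\bar\Phi(\tau)+H(z)+H(-z),\qquad H(z)=\int_0^{\epsilon(\tau+z)}\{\phi(z+x)-\phi(\tau+x)\}\,dx.
\]

Suppose that $|z|\le1/2$, and put $y=\tau+z\ge13.5$ and $\epsilon=\epsilon(y)$. Then $\epsilon\le d/y\le1/9$, $|\epsilon'|=\epsilon/(2\epsilon+y)\le\epsilon/y$, and $0<\epsilon''=2d/(2\epsilon+y)^3\le2\epsilon/y^2$. Differentiation gives
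\[
H''(z)=\int_0^\epsilon\phi''(z+x)\,dx+2\epsilon'\phi'(z+\epsilon)+\epsilon''\{\phi(z+\epsilon)-\phi(\tau+\epsilon)\}+(\epsilon')^2\{\phi'(z+\epsilon)-\phi'(\tau+\epsilon)\}.
\]
We have $\phi''\le-0.2$ on $[-0.612,0.612]$, and $|\phi'|\le0.25$ and $\phi\le0.4$ everywhere. Thus $H''(z)/\epsilon\le-0.2+0.5/y+0.9/y^2<0$. So $F(\tau,d,\cdot)$ is even and concave on $[-1/2,1/2]$, which proves the claim there.

By symmetry, it remains to treat $z\ge1/2$. Since $\epsilon(\tau)\le0.108$ and $\epsilon(\tau)\ge0.992\,d/\tau$,
\[
F(\tau,d,0)\ge2\epsilon(\tau)\phi\{\epsilon(\tau)\}\ge0.78\,d/\tau.
\]
The event $|G|>\tau/2$ has probability at most $0.004\,d/\tau$, and it contains the two outer parts of \eqref{eq:bad}. If $1/2\le z\le2$, the middle interval lies to the right of $3/8$ and has length at most $2d\tau/(\tau^2-4)$. Its probability is at most $2.042\,\phi(3/8)\,d/\tau\le0.76\,d/\tau$. If $z\ge2$, every point $x$ of \eqref{eq:bad} with $|x|\le\tau/2$ satisfies $|x-z|<2d/\tau\le3/14$. These points have probability at most $4\phi(1.78)\,d/\tau\le0.33\,d/\tau$. In both cases the total is below $0.78\,d/\tau$.
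\end{proof}

We now prove the theorem. In the stated equality case, the event is $|G^2-1|>t|G|$, whose probability is $\Psi(t)$. For the inequality, fix $t\ge15$ and let $\mathcal E=\{|\delta|>t\|\bm u\|\}$. In \eqref{eq:Psi}, $\epsilon\le1/15$ and $t\epsilon=1-\epsilon^2$, so
\begin{equation}\label{eq:79}
t\Psi(t)\ge2t\epsilon\,\phi(\epsilon)\ge0.79.
\end{equation}

By Fatou's lemma, $\Pr(\mathcal E)$ is lower semicontinuous in $\bm B$. Adding a small multiple of $\bm I$, we may therefore assume that some eigenvalue has nonzero real part. The event is unchanged when $(\bm c,\bm B)$ is multiplied by a nonzero number. So we may assume that all eigenvalues have real part in $[-1,1]$, and that one of them, $\mu$, has real part $1$.

If $\mu$ is real, rotate the coordinates so that $\bm B\bm e_1=\bm e_1$. Write $\bm g=(G,\bm g')$. Then $\bm u=(G-z,\bm w)$, where the scalar $z$ and the vector $\bm w=\bm c'+\bm B'\bm g'$ depend only on $\bm g'$. Put
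\[
\delta'=\bm g'^\top\bm w-\tr\bm B',\qquad D=1-\delta',\qquad W=\|\bm w\|^2,\qquad\rho^2=\E W,\qquad Q=\Pr(\mathcal E\mid\bm g').
\]
Then $\delta=G(G-z)-D$ and $\|\bm u\|^2=(G-z)^2+W$. On $\mathcal E\cap\{|G|\le t/5\}$, we have $|D|>0.8\,t\|\bm u\|$. This confines $G$ to an interval of half-length $(D^2-0.64\,t^2W)_+^{1/2}/(0.8\,t)$. Since $2\phi(0)<0.8$ and $2t\bar\Phi(t/5)\le30\bar\Phi(3)<0.041$,
\begin{equation}\label{eq:crude}
tQ\le(D^2-144W)_+^{1/2}+0.041.
\end{equation}

\medskip\noindent\emph{Case 1: $\mu$ is real and $\rho\le1/8$.}
Let $V=\min(24W,1/4)$ and $\tau^2=t^2-24V\ge219$. By the Cauchy--Schwarz inequality,
\[
t\|\bm u\|\ge\tau|G-z|+(24VW)^{1/2}\ge\tau|G-z|+V.
\]
Thus $Q\le F(\tau,d,z)$ with $d=D-V$.

Suppose first that $|\delta'|\le1/2$. Then $d\in[1/4,3/2]$, and Lemma~\ref{lem:one} gives
\[
Q\le F_0(\tau,d):=F(\tau,d,0)=2\Phi(\epsilon)-1+2\bar\Phi(\tau+\epsilon),\qquad\text{where }\epsilon(\epsilon+\tau)=d.
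\]
For $\tau\ge14$ and $d\in[1/4,3/2]$,
\[
\partial_dF_0=\frac{2\{\phi(\epsilon)-\phi(\tau+\epsilon)\}}{2\epsilon+\tau},\qquad-\partial_\tau F_0=\epsilon\,\partial_dF_0+2\phi(\tau+\epsilon)\le\frac{1.21}{\tau^2}.
\]
In this range $0.24/\tau\le\epsilon\le0.108$, so $\epsilon\phi(\epsilon)>(\tau+\epsilon)\phi(\tau+\epsilon)$. Hence $\partial_dF_0$ decreases in $d$. Also, $F_0(t,1)=\Psi(t)$ and $q:=t\,\partial_dF_0(t,1)\in[0.78,0.8]$. We conclude that
\begin{align*}
t\{F_0(\tau,d)-F_0(t,d)\}&\le\frac{1.21\cdot24\,V}{\tau(t+\tau)}\le0.07\,V,\\
tF_0(t,d)&\le t\Psi(t)+q(d-1)=t\Psi(t)-q\delta'-qV.
\end{align*}
Therefore, when $|\delta'|\le1/2$,
\begin{equation}\label{eq:major}
tQ\le t\Psi(t)-q\delta'-0.7\,V+2.5\,\delta'^2.
\end{equation}

Inequality \eqref{eq:major} also holds when $|\delta'|>1/2$. Its left side is at most $|1-\delta'|+0.041$ by \eqref{eq:crude}, and its right side is at least $0.615-q\delta'+2.5\,\delta'^2$ by \eqref{eq:79}. If $\delta'\le1$, the second expression minus the first is at least $|\delta'|(2.5|\delta'|-0.22)-0.426>0$. If $\delta'>1$, it is at least $2.5\,\delta'^2-1.8\,\delta'>0$.

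We now apply Lemma~\ref{lem:facts}(a) and (b) to $\bm w$. We have $\E\delta'=0$, $\E\delta'^2\le2\rho^2$, and
\[
\E V\ge\tfrac14\E(1-e^{-96W})\ge\tfrac14\{1-(1+192\rho^2)^{-1/2}\}\ge8\rho^2.
\]
The last step holds by concavity in $\rho^2$, with equality at $\rho^2=0$ and $\rho^2=1/64$. Taking expectations in \eqref{eq:major} yields $t\Pr(\mathcal E)\le t\Psi(t)-0.6\rho^2$.

\medskip\noindent\emph{Case 2: $\mu$ is real and $1/8\le\rho\le1$.}
For $\kappa>0$, the inequality $x\le\kappa x^2+1/(4\kappa)$ implies
\[
(D^2-144W)_+^{1/2}\le\kappa D^2+\frac1{4\kappa}\{1-(24\kappa)^2W\}_+.
\]
Take $\kappa=1/\{2(1+2\rho^2)\}$. Since $\E D^2\le1+2\rho^2$, inequality \eqref{eq:crude} and Lemma~\ref{lem:facts}(c) give
\[
t\Pr(\mathcal E)\le0.5+\frac{0.635}{24}\cdot\frac{(1+2\rho^2)^2}{\rho}+0.041.
\]
The function $(1+2\rho^2)^2/\rho$ is convex, and it is at most $9$ at $\rho=1/8$ and at $\rho=1$. Hence $t\Pr(\mathcal E)\le0.78<t\Psi(t)$.

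\medskip\noindent\emph{Case 3: $\mu$ is real and $\rho\ge1$, or $\mu$ is not real.}
Let $r=t^{-1/2}$. If $\mu$ is real, then conditioning on $\bm g'$ and using Lemma~\ref{lem:facts}(c) gives
\[
\Pr(\|\bm u\|\le r)\le2\phi(0)\,\E(r^2-W)_+^{1/2}\le0.66/t.
\]
If $\mu$ is not real, $\bm B$ has a real invariant plane on which its determinant is $|\mu|^2\ge1$. Given the component of $\bm g$ orthogonal to this plane, the projection of $\bm u$ onto the plane has density at most $1/(2\pi)$. So $\Pr(\|\bm u\|\le r)\le r^2/2\le0.66/t$ in this case too.

To handle $\|\bm u\|>r$, note that Lemma~\ref{lem:facts}(d) and Markov's inequality give, for any compact interval $J$ and any $\lambda>0$,
\[
\Pr(\mathcal E,\ \|\bm u\|\in J)\le2\exp\Big[-\min_{y\in J}\{\lambda ty-\psi(\lambda)y^2\}\Big].
\]
By concavity, the minimum is attained at an endpoint. For $J=[r,0.9]$, take $\lambda=2$, so that $\psi(\lambda)\le24.8$. The endpoint values are at least $2\sqrt t-24.8/t$ and $1.8t-20.1$, and the first of these is the smaller. Hence
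\[
\Pr(\mathcal E,\ r\le\|\bm u\|\le0.9)\le2\exp(-2\sqrt t+24.8/t)\le0.07/t.
\]
For $J=[y,2y]$ with $y\ge0.9$, take $\lambda=0.9/y\le1$, so that $\psi(\lambda)\le2.2\lambda^2$. The bound is then at most $2e^{1.8-0.9t}$.

Let $\nu=1/(100t)$. By Lemma~\ref{lem:facts}(c) and Markov's inequality, $\|\bm u\|$ falls outside $[\nu\sigma,\sigma/\sqrt\nu]$ with probability at most $2.65\,\nu\le0.027/t$. The part of this range above $0.9$ is covered by at most $1+1.5\log_2(100t)\le2t$ intervals $[y,2y]$ with $y\ge0.9$. They contribute at most $4te^{1.8-0.9t}\le0.01/t$. (The bounds $0.07/t$ and $0.01/t$ need only be checked at $t=15$, because $t$ times each left side is decreasing.) Altogether,
\[
t\Pr(\mathcal E)\le0.66+0.07+0.027+0.01<0.79\le t\Psi(t).
\]
This completes the proof. \qed

\subsubsection{Proof of Theorem~\ref{thm:valid}}

Throughout, $C$ denotes a constant that depends only on $p_0$ and may change from line to line. The symbol $\circ$ denotes the entrywise product.

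\begin{lemma}\label{lem:exch}
Let the pairs $(x_i,y_i)$ be exchangeable within each cluster and independent across clusters, with $\E x_i^2\le v$ and $|y_i|\le C$. Let $\bm c=\bm\Pi\bm c$ and $\bm B=\bm\Pi\bm B\bm\Pi$, with $\tr\bm B_{kk}=0$ for all $k$. Then $\E(\bm c^\top\bm x)^2\le2v\|\bm c\|^2$ and $\E(\bm x^\top\bm B\bm y)^2\le Cv\|\bm B\|_F^2$.
\end{lemma}

\begin{proof}
By exchangeability, $\bm\Pi_{kk}\bm x_k$ has mean zero, and its covariance is $\bm\Pi_{kk}$ times a number that is at most $2v$. This gives the first claim.

Let $T_{kl}=\bm x_k^\top\bm B_{kl}\bm y_l$. For $k\ne l$, the term $T_{kl}$ has mean zero given either cluster, and $\E T_{kl}^2\le Cv\|\bm B_{kl}\|_F^2$. Also $\E T_{kk}=0$, because both the trace and the sum of the entries of $\bm B_{kk}$ vanish. Hence $T_{kl}$ and $T_{k'l'}$ are uncorrelated unless $\{k,l\}=\{k',l'\}$, and it remains to bound
\[
\E T_{kk}^2=\sum_{i,l,i',l'\in\mathcal I_k}B_{il}B_{i'l'}\,\E(x_iy_lx_{i'}y_{l'}).
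\]
Each moment is at most $Cv$ in absolute value and depends only on which indices coincide. By inclusion--exclusion, $\E T_{kk}^2$ is a linear combination, with coefficients at most $Cv$ in absolute value, of one sum for each partition of the four positions. In that sum, $B_{il}B_{i'l'}$ is added over all indices that agree within each part, with no other restriction. If the partition has a singleton, the sum vanishes, because the rows and columns of $\bm B_{kk}$ sum to zero. The other sums are $(\tr\bm B_{kk})^2=0$, $\|\bm B_{kk}\|_F^2$, $\tr(\bm B_{kk}^2)$ and $\sum_{i\in\mathcal I_k}B_{ii}^2$. Each is at most $\|\bm B_{kk}\|_F^2$ in absolute value.
\end{proof}

Replacing $\bm B$ by $\bar{\bm B}$ subtracts $b_k\bm Z_k$ from $\bm U_k$. It lowers both $\hat\theta$ and $\theta$ by $\sum_kb_k(n_k-1)$ and leaves $S$ unchanged. After rescaling, we may thus assume that $\tr\bm B_{kk}=0$ for all $k$, that $\theta=0$, and that $\|\bm c\|^2+\|\bm B\|_F^2=1$.

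\medskip\noindent\emph{Step 1: independent assignments.}
We use the coupling of \citet{hajek}. In cluster $k$, draw independent Bernoulli$(p_k)$ variables $A_i'$. Obtain $\bm A_k$ by switching the required number of units, chosen uniformly from the arm that has too many. Then $\bm A$ has the distribution in Assumption~\ref{as:design}, and $\Pr(A_i\ne A_i')\le n_k^{-1/2}$. Put $\zeta_i=(A_i'-p_k)/\sqrt{p_k(1-p_k)}$ and $\bm U'=\bm c+\bm B\bm\zeta$. The $Z_i$ and $\zeta_i$ are bounded by $C$, and $v=\max_i\E(Z_i-\zeta_i)^2\to0$.

By Lemma~\ref{lem:exch}, $\E\|\bm U-\bm U'\|^2\le2v$, and
\[
\hat\theta-\bm\zeta^\top\bm U'=\bm c^\top(\bm Z-\bm\zeta)+(\bm Z-\bm\zeta)^\top\bm B\bm Z+\bm\zeta^\top\bm B(\bm Z-\bm\zeta)
\]
has second moment at most $Cv$. Applying the lemma to the rows of $(\bm c,\bm B)$ in one cluster at a time gives $\sum_k\E(\bm Z_k^\top\bm U_k)^2\le C$. Hence $\E\sum_k\hat b_k^2\sum_{i\in\mathcal I_k}Z_i^4\le C/n_{\min}$, so that $S=\|\bm Z\circ\bm U\|+o_P(1)$.

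An affine function $L$ of $\bm\zeta$ satisfies $\E L^4\le C(\E L^2)^2$. The Cauchy--Schwarz inequality then gives $\E\|(\bm Z-\bm\zeta)\circ\bm U'\|^2\le C\sqrt v\sum_i\E U_i'^2=C\sqrt v$. Therefore
\begin{equation}\label{eq:step1}
\hat\theta=\bm\zeta^\top\bm U'+o_P(1),\qquad S=\|\bm\zeta\circ\bm U'\|+o_P(1).
\end{equation}

\medskip\noindent\emph{Step 2: removing the diagonal.}
Since $\zeta_i$ takes two values, $\zeta_i^2=1+\gamma_i\zeta_i$ for a constant with $|\gamma_i|\le C$. Let $\bm N$ be $\bm B$ with its diagonal set to zero, let $c_i'=c_i+\gamma_iB_{ii}$, and let $\bm u(\bm z)=\bm c'+\bm N\bm z$. Writing $u_i=u_i(\bm\zeta)$, we have $\zeta_iU_i'=\zeta_iu_i+B_{ii}$. As $\tr\bm B=0$,
\begin{equation}\label{eq:step2}
\bm\zeta^\top\bm U'=\bm\zeta^\top\bm u(\bm\zeta),\qquad\|\bm\zeta\circ\bm U'\|^2=\|\bm u(\bm\zeta)\|^2+\sum_iB_{ii}^2+\sum_i\zeta_if_i,
\end{equation}
where $f_i=\gamma_iu_i^2+2B_{ii}u_i$. The function $f_i$ does not involve $\zeta_i$ and has degree at most two. Expand in the orthonormal basis of products of distinct $\zeta$'s. Each basis element appears in at most three of the terms $\zeta_if_i$, so
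\[
\E\Big(\sum_i\zeta_if_i\Big)^2\le3\sum_i\E f_i^2\le C\sum_i(\E u_i^2+B_{ii}^2)\,\E u_i^2\le C\eta\to0.
\]

\medskip\noindent\emph{Step 3: Gaussian assignments.}
We use the following case of the invariance principle \citep[Theorem~3.18]{moo}. Let $P$ be a multilinear polynomial of degree at most two. Suppose that its squared nonconstant coefficients have a bounded sum, and that those involving any one variable sum to at most $\eta'$. Let $\bm\zeta$ have independent entries with mean zero, variance one and bounded third absolute moments. Then $\E\chi\{P(\bm\zeta)\}-\E\chi\{P(\bm g)\}=O(\sqrt{\eta'})$ for each $\chi$ with a bounded third derivative.

Let $\bm N_{\cdot l}$ be the $l$th column of $\bm N$, and consider the multilinear polynomials
\[
\Delta(\bm z)=\bm z^\top\bm u(\bm z),\qquad R(\bm z)=\|\bm u(\bm z)\|^2-\sum_l\|\bm N_{\cdot l}\|^2(z_l^2-1).
\]
The subtracted sum has second moment at most $C\eta$, both at $\bm z=\bm\zeta$ and at $\bm z=\bm g$. The squared coefficients of $R$ that involve $z_l$ sum to at most $4\|\bm N_{\cdot l}\|^2(\|\bm c'\|^2+\|\bm N\|_F^2)$. For $\Delta$, they sum to $c_l'^2+\sum_i(N_{il}+N_{li})^2$. Both quantities are at most $C\eta$, and their totals over $l$ are at most $C$. Apply the invariance principle to linear combinations of $\Delta$ and $R$, with $\chi=\cos$ and $\chi=\sin$. It shows that the tight sequences
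\[
\big(\bm\zeta^\top\bm u(\bm\zeta),\ \|\bm u(\bm\zeta)\|^2\big)\qquad\text{and}\qquad\big(\bm g^\top\bm u(\bm g),\ \|\bm u(\bm g)\|^2\big)
\]
have the same limit in distribution along any subsequence on which one of them converges.

Choose a subsequence that attains the limit superior in the theorem, on which these pairs converge to $(\Delta_\infty,R_\infty)$ and $\sum_iB_{ii}^2\to v_\infty$. By \eqref{eq:step1} and \eqref{eq:step2}, $(\hat\theta,S^2)$ converges in distribution to $(\Delta_\infty,R_\infty+v_\infty)$. If $v_\infty=0$, then $\E\|\bm u(\bm g)\|^2\to1$, and Lemma~\ref{lem:facts}(c) gives $R_\infty>0$ almost surely. So $R_\infty+v_\infty>0$ almost surely in every case. For $15\le t'<t$, two uses of the portmanteau theorem give
\begin{align*}
\lim\Pr(|\hat\theta|>tS)&\le\Pr\{|\Delta_\infty|\ge t(R_\infty+v_\infty)^{1/2}\}\le\Pr(|\Delta_\infty|>t'R_\infty^{1/2})\\
&\le\liminf\Pr\{|\bm g^\top\bm u(\bm g)|>t'\|\bm u(\bm g)\|\}\le\Psi(t').
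\end{align*}
The last step is Theorem~\ref{thm:gauss} with $\tr\bm N=0$. Letting $t'\uparrow t$ proves the bound. The coverage statement follows because $t_\alpha>15$ for $\alpha\le0.05$. \qed

\subsubsection{Proof of Proposition~\ref{prop:two}}

Let $\bm v\in\{-1,1\}^n$ label the groups. On the support of the design, $Y_j(\bm a)=1/2+v_j\bm v^\top\bm a/n$. Up to a positive factor that cancels from the statistic, $\bm c=\bm0$ and $\bm B=\bm v\bm v^\top/n$. All rows of the symmetric matrix $\bar{\bm B}=\bm v\bm v^\top/n-\bm\Pi/(n-1)$ have the same norm, so $\eta=2/n$ for $n\ge4$. Let $X=\bm v^\top\bm Z/\sqrt n$. Since $Z_i^2=(n-1)/n$,
\[
\theta=1,\qquad\hat\theta=X^2,\qquad S^2=\frac{n-1}{n}\Big(X^2-\frac{X^4}{n-1}\Big).
\]
The variable $X$ is a standardized hypergeometric count, so it converges in distribution to $G$. The claim follows from the continuous mapping theorem. \qed

\subsubsection{Proof of Theorem~\ref{thm:lower}}

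The density of $G-1/G$ is even. At the point $x-1/x$, with $x\ge1$, it equals
\[
\frac{x\phi(x)+x^{-1}\phi(x^{-1})}{x+x^{-1}}.
\]
Since $y\phi(y)$ increases on $[0,1]$ and decreases on $[1,\infty)$, this expression decreases in $x$. Consequently, $\Psi$ is convex on $[0,\infty)$, and for every measurable set $J$,
\begin{equation}\label{eq:uni}
\Pr(G-1/G\in J)\le1-\Psi(|J|/2).
\end{equation}

We compare two prior distributions on populations. As in the Hunt--Stein argument \citep[Chapter~8]{lehmann}, both are nearly invariant in location and scale. Let $d=n-1$. Independently of each other and of $\bm Z$, draw $\bm g\sim N(\bm0,\bm\Pi)$, a uniform sign $\xi$, a scale $s$ with $\log s$ uniform on $[0,L]$, and a slope $b$ uniform on $[-M,M]$. Define
\[
\text{prior 0:}\quad\bm U=b\bm Z+s\bm g,\qquad\qquad\text{prior 1:}\quad\bm U=b\bm Z+\xi s\,\bm g\bm g^\top\bm Z/\sqrt d.
\]
The outcomes are $Y_j=1/2+\epsilon_0U_j$ for a constant $\epsilon_0>0$. The pooled outcome vector is then a known positive multiple of $\bm U$. We measure $\theta$, $\hat\theta$, $S$ and $C_n$ in units that make this multiple equal to one. The data are equivalent to $(\bm Z,\bm U)$.

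With probability tending to one, $\max_ig_i^2\le4\log n$ and $\|\bm g\|^2\ge n/2$. Under prior 0, $\bm c=s\bm g$ and $\bar{\bm B}=\bm0$. Under prior 1, $\bm c=\bm0$ and $\bar{\bm B}$ is proportional to $\bm g\bm g^\top/\|\bm g\|^2-\bm\Pi/d$. So $\eta=O(n^{-1}\log n)$ on this event under both priors. Given $n$, $L$ and $M$, we choose $\epsilon_0$ so small that all potential outcomes lie in $[0,1]$ on this event. Then prior 1 gives probability $1-o(1)$ to $\mathcal P_n$, and prior 0 gives probability $1-o(1)$ to $\mathcal P_n^0$.

Let $G=\bm g^\top\bm Z/\sqrt d$ and $\bm g_\perp=\bm g-G\bm Z/\sqrt d$. Since $\|\bm Z\|^2=d$, the variable $G$ is standard normal and independent of $(\bm Z,\bm g_\perp)$. Under both priors, $\bm U=b'\bm Z+s'\bm g'$, where
\[
(b',s',\bm g')=\begin{cases}\big(b+sG/\sqrt d,\ s,\ \bm g_\perp\big)&\text{under prior 0,}\\[2pt]\big(b+\xi sG^2/\sqrt d,\ s|G|,\ \xi\operatorname{sgn}(G)\,\bm g_\perp\big)&\text{under prior 1.}\end{cases}
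\]
By the symmetry of $\bm g_\perp$ given $\bm Z$, the pair $(\bm Z,\bm g')$ has the same law in both cases and is independent of $(\xi,G,s,b)$. Given $(\xi,G)$, the variable $\log s'$ is a translate of $\log s$. Given $(\xi,G,s)$, the variable $b'$ is a translate of $b$. For each $n$, we can therefore choose first $L$ and then $M$ so large that the following holds. Under either prior, the law of $(\bm Z,\bm g',s',b',\xi,G)$ is within $1/n$ in total variation of the law $P^*$ under which $(\bm Z,\bm g')$, $s'$, $b'$, $\xi$ and $G$ are independent, with $s'$ and $b'$ distributed as $s$ and $b$.

Under prior 1,
\[
\theta=bd+\xi s(\|\bm g'\|^2+G^2)/\sqrt d,\qquad\hat\theta=bd+\xi s\sqrt d\,G^2,\qquad S=\sqrt{d/n}\;s|G|\,\|\bm g'\|.
\]
It follows that
\[
T:=\frac{\hat\theta-\theta}{S}=\xi\Big(\kappa_1|G|-\frac{\kappa_2}{|G|}\Big),\qquad\kappa_1=\frac{(d-1)\sqrt n}{d\,\|\bm g'\|},\qquad\kappa_2=\frac{\sqrt n\,\|\bm g'\|}{d}.
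\]
Because $\|\bm g'\|^2\sim\chi^2_{d-1}$, both $\kappa_1$ and $\kappa_2$ tend to one in probability. Under $P^*$, the law of $T$ given $(\bm Z,\bm g',s',b')$ is that of $\kappa_1G-\kappa_2/G$. Its density converges pointwise to that of $G-1/G$ as $(\kappa_1,\kappa_2)\to(1,1)$, so the laws converge in total variation by Scheff\'e's lemma.

The set $J=(\hat\theta-C_n)/S$ is a function of the data, and hence of $(\bm Z,\bm g',s',b')$. Also, $\theta\in C_n$ if and only if $T\in J$. Let subscripts 0 and 1 denote averages over the assignment and the corresponding prior. By \eqref{eq:uni},
\[
1-\alpha-o(1)\le{\textstyle\Pr_1}(\theta\in C_n)\le1-\E^*\Psi\Big(\frac{|C_n|}{2S}\Big)+o(1)=1-\E_0\Psi\Big(\frac{|C_n|}{2S}\Big)+o(1).
\]
Hence some population in $\mathcal P_n^0$ has $\E\Psi\{|C_n|/(2S)\}\le\alpha+o(1)$, which is the first claim. The second follows from Jensen's inequality, since $\Psi$ is convex, continuous and strictly decreasing. \qed

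\subsubsection{Proof of Proposition~\ref{prop:plug}}

Let $\bm A^*$ be an independent copy of the assignment, with standardized version $\bm Z^*$. On the support of the design,
\[
\tilde{\bm A}_k^{*\top}\{\E(\tilde{\bm A}_k\tilde{\bm A}_k^\top)\}^{+}\tilde{\bm A}_k=1+\bm Z_k^{*\top}\bm Z_k,
\]
because both sides are the reproducing kernel of the affine functions of $\bm A_k$ under the design distribution. The estimated coefficients thus impute the outcome $Y_j^{\rm obs}(1+\bm Z_k^{*\top}\bm Z_k)$ to unit $j\in\mathcal S_k$. With stars denoting moments over $\bm Z^*$,
\[
\hat V=\sum_{k=1}^K\Var^*\{(\bm U_k^\top\bm Z_k^*)(1+\bm Z_k^\top\bm Z_k^*)\}.
\]
Odd moments of $\bm Z_k^*$ vanish because $p_k=1/2$. For vectors $\bm x$ and $\bm y$ whose entries sum to zero, the inclusion--exclusion argument of Lemma~\ref{lem:exch} gives
\[
\E^*\{(\bm x^\top\bm Z_k^*)^2(\bm y^\top\bm Z_k^*)^2\}=m_1\{\|\bm x\|^2\|\bm y\|^2+2(\bm x^\top\bm y)^2\}+m_2\sum_ix_i^2y_i^2.
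\]
Here $m_2$ is bounded, and $m_1=\E(Z_1^2Z_2^2-2Z_1^2Z_2Z_3+Z_1Z_2Z_3Z_4)\to1$, where $1,\dots,4$ label four units of the cluster. The $k$th term of $\hat V$ is therefore
\[
\Big\{1+m_1(n_k-1)+m_2\frac{n_k-1}{n_k}\Big\}\|\bm U_k\|^2+(2m_1-1)(\bm U_k^\top\bm Z_k)^2\ge\{1-o(1)\}\,n_k\|\bm U_k\|^2.
\]
Finally, $S^2\le\sum_k\|\bm U_k\|^2$, because $Z_i^2\le1$ and $\bm U_k-\hat b_k\bm Z_k$ is an orthogonal projection of $\bm U_k$. \qed

\end{document}
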